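# Recommending Items with Passive Tags: The Trade-off between Memory, Users and Hit Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** In stigmergic recommendation, each of $n$ items carries a passive tag with $b$ writable bits, and information moves between tags only with the users who visit them. We determine how well such a system can recommend in the weighted visit model of Becchetti, Colesanti, Marchetti-Spaccamela and Vitaletti, once its cluster assumption is removed. Users come independently from an unknown population. Each is interested in a bounded number of items, visits at least one on average, and gets one recommendation per visit. Readers share a session counter and a random string.

Suppose that some fixed item-to-item table has hit ratio at least $h$, where $h\le 1/8$. For $n\ge h^{-2}$, $b\ge C\log n$ and $m\ge Cnh^{-10}$, the best hit ratio that can be guaranteed after $m$ users is
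$$\min\left\{h,\;h^2\sqrt{h+mb/n^2}\right\},$$
up to a factor $O(\log(1/h))$. For small $\epsilon$, $n\ge\epsilon^{-2}$ and $C\log n\le b\le n$, coming within $\epsilon$ of the best table takes $n^2/(\epsilon^2b)$ users in the worst case, up to a factor $O(\log(1/\epsilon))$. A central server needs only $O(n/\epsilon^2)$. The lower bounds hold for every protocol, whatever sketching, relaying or coding it uses. They follow from a general inequality for adaptively chosen messages that are handed to random receivers.

**Keywords** Decentralized recommendations; Stigmergy; Memory–sample trade-offs; Lower bounds

## 1 Introduction

A passive tag can store a short string, but it cannot compute or contact another tag. Becchetti et al. [2] showed that such devices suffice to build a recommender system. A user's phone reads and rewrites the tags of the items she visits, and so carries information from each item to the later ones in her session. They proved that this recovers the ranking of items inside a known cluster, and they found experimentally that its hit ratio is close to that of a centralized item-based algorithm [6].

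Their analysis has two restrictions. Items must come in labelled clusters, within which all users have the same relative preferences. A tag may also need a counter for every other item. They ask for a well-founded strategy for the general case [2, Section 6], and they suggest that streaming techniques could reduce the memory to polylogarithmic size [2, Section 4]. Both points lead to the same question: can small tags compete with a central server when nothing is known about the structure of preferences?

The difficulty lies in the direction of travel. A tag sees where its visitors have been, whereas a recommendation is a guess about where they will go. The fact that visitors of $r$ tend to continue to $i$ is observed at $i$ and is needed at $r$. This asymmetry is noted in [2, Section 5.4]. In this paper we determine its cost.

### Results of the paper

We keep the selection rule, the order of visit and the hit ratio of [2], and we drop the clusters. Users are drawn independently from an unknown population, visit at least one item on average, and receive one recommendation per visit. Readers share a session counter and a random string. The benchmark OPT is the hit ratio of the best table that assigns one recommendation to each item.

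*Matching the best table.* Suppose that the expected session length is bounded by a constant for every profile, and that $b\ge C\log(2n/\epsilon)$. We give a deterministic protocol that reaches $\mathrm{OPT}-\epsilon$ after
$$O\left(\frac{n}{\epsilon^2}+\frac{n^2\log(2/\epsilon)}{\epsilon^2 b}\right)$$
users (Theorem 1). For small $\epsilon$ and $n\ge\epsilon^{-2}$, every protocol needs $\Omega(n^2/(\epsilon^2b))$ users on some population (Corollary 1). A server needs $O(n/\epsilon^2)$. Thus clusters can be dropped and tags can be made logarithmic in size, but doing both slows learning by a factor of order $n/\log n$.

*The whole trade-off.* Suppose that every user is interested in at most a constant number of items and that $\mathrm{OPT}\ge h$, where $h\le1/8$. Let $\rho=mb/n^2$. For $n\ge h^{-2}$, $b\ge C\log n$ and $m\ge Cnh^{-10}$, Theorems 2 and 3 give the best worst-case hit ratio after $m$ users:

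| Budget | Hit ratio | Tight up to |
|---|---|---|
| $\rho\le h$ | $h^{5/2}$ | a constant factor |
| $h\le\rho\le h^{-2}$ | $h^2\sqrt\rho$ | $O(\log(1/h))$ |
| $\rho\ge h^{-2}$ | $h$ | $O(\log(1/h))$ |

In the first range no protocol guarantees a fixed fraction of OPT as $h\to0$. The optimal order is attained there by a very simple rule: recommend an item that two consecutive visitors had both seen before.

*The lower bound technique.* One would like to argue that a tag does not know where its next visitor is going, so that its $b$ bits are worth only $b/n$ bits to each destination. This reasoning ignores side information. If tags $r$ and $r'$ happen to hold each other's answers, then the XOR of the two answers serves either of them. Protocols can create and track such coincidences over time. Lemma 5 limits all strategies of this kind at once. It compares the destinations with a single passive observer, under arbitrary tests and against a sender that knows the entire past.

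### Related work

Digital pheromones on RFID tags were studied by Mamei and Zambonelli [12], and recommendation by exchanges between nearby phones by Eichinger et al. [7]. The closest work is [2]. Its lower bound concerns the number of visits needed to estimate the popularity of one item, and does not involve memory. We know of no earlier trade-off between tag memory and recommendation quality.

Memory–sample lower bounds for statistical problems, such as those of Shamir [15] and Dagan and Shamir [5], limit the memory or communication of the learner as a whole. Our bound holds even when all but a few tags have unlimited memory. Herdtner and Chong [10] relate buffer size to throughput for packet relaying in mobile networks. Lower bounds for population protocols such as [1] concern agents with very few states, and the gossip lower bound of [9] rests on the time needed to spread a message. The XOR example above is the familiar coding gain for broadcast erasure channels with feedback; see [8].

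Ben-Eliezer and Yogev [3] show that a random sample of an adaptively chosen stream preserves the frequencies of a family of sets. Lemma 5 treats arbitrary functions of a sample, on average over many receivers. Its proof uses three known ideas: a hybrid argument, the control of selection bias by mutual information [14, 16], and the absorption of a variance term by a quadratic offset, as in [11]. The step that joins them here is to let the observer listen at twice the rate of a receiver and to average over random halves of what it hears.

## 2 Models, terminology and notation

The items are $[n]=\{1,\dots,n\}$. A *profile* is a vector $w\in[0,1]^n$, and a *population* is a finitely supported distribution on profiles. Users $t=1,2,\dots$ arrive one at a time. Each draws a profile from the population and performs one *session*, independently of all other users.

*i) Item selection.* The user selects each item $i$ independently with probability $w_i$.

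*ii) Order of visit.* She visits each selected item once. The next item is drawn among the remaining selected ones with probability proportional to its weight.

Let $p_r=\mathbf E[w_r]$, and let $\ell=\sum_rp_r$ be the mean session length. We always assume $\ell\ge1$. The fraction of visits that go to $r$ is $\pi_r=p_r/\ell$. Items with $p_r=0$ are omitted from sums. A population is *$L$-bounded* if $\sum_iw_i\le L$ for all its profiles. It is *$L$-sparse* if all its profiles have at most $L$ non-zero entries. An $L$-sparse population is $L$-bounded.

If $r$ and $i$ are both selected, then at the first step that picks one of them the odds are $w_r:w_i$ (compare [2, Lemma 3]). Hence a session visits $r$ and later $i$ with probability
$$A_{ri}=\mathbf E\left[\frac{w_r^2w_i}{w_r+w_i}\right]\qquad(r\ne i),$$
where $0/0=0$. We set $A_{rr}=0$ and
$$x_{ri}=A_{ri}/p_r,\qquad y_{ri}=A_{ir}/p_r,\qquad h_r=\max_ix_{ri}.$$
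A visitor of $r$ goes on to $i$ with probability $x_{ri}$, and has already been at $i$ with probability $y_{ri}$.

**Protocols.** Each tag has a read-only identifier and $b$ writable bits, whose initial value does not depend on the population. The reader of user $t$ knows $t$ and has access to shared and private random bits. It does not know the profile, and it starts with no information about earlier sessions. At each visit it reads the tag, rewrites it and recommends one item. These actions may be arbitrary functions of $t$, the random bits and everything read in the current session. A protocol may depend on numerical parameters such as $n,m,b,L,h,\epsilon$, but not on the population.

**Hit ratio.** A recommendation is a *hit* if the user visits the recommended item later in her session. We define
$$\mathrm{HR}(m)=\frac1\ell\,\mathbf E[\text{number of hits in session }m+1].$$
A *table* $f:[n]\to[n]$ recommends $f(r)$ at $r$ and has hit ratio $\sum_r\pi_rx_{rf(r)}$. The best table therefore achieves
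$$\mathrm{OPT}=\sum_r\pi_rh_r .$$
Throughout, we write
$$\rho=\frac{mb}{n^2},\qquad \Phi(h,\rho)=\min\left\{h,\;h^2\sqrt{h+\rho}\right\}.$$

**Remarks.** As in [2], recommendations do not change the behavior of users. The algorithm of [2] uses neither a session counter nor shared randomness, and granting them only strengthens our lower bound. Among our positive results, Theorem 1 uses the counter, Theorem 2(i) uses neither, and Theorem 2(ii) uses both.

## 3 Recommendation algorithms

In all three algorithms, tag $r$ has a field $f(r)$, initially equal to $r$. A reader recommends the value that it finds there on arrival. Consequently
$$\mathrm{HR}(m)=\mathbf E\sum_r\pi_rx_{rf(r)},\tag{1}$$
where $f$ is taken at the end of session $m$.

Two of the algorithms make *offers* to tags. An offer consists of an item and an integer score. The tag keeps the best offer it has received, breaking ties by identifier, and sets $f(r)$ to that item.

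**Carrying counts backwards.** Algorithm COURIER has integer parameters $K,\tau_1,\tau_2,g,s$ and uses an ordering of the items known to all readers. The ordering is cut into blocks of $g$ items, of which the last may be smaller. The blocks are served in turn, each in a *phase* of $\tau_1+\tau_2$ sessions. Nothing is changed after the last phase.

The first $\tau_1$ sessions of the phase of block $B$ form the *collection stage*. Each $r\in B$ marks its first $K$ visitors in this stage, and records in $K_r$ how many it has marked. Every tag $i$ counts in $N_{ri}$ the users who reach it with the mark of $r$, subject to a limit of $s$ non-zero counters. The remaining $\tau_2$ sessions form the *return stage*, in which users who happen to go from $i$ to $r$ bring $N_{ri}$ back.

```
VISIT(i), during the phase of block B
 1: if the stamp of i is not the current phase then
 2:    set all counters N[r,i] to 0 and update the stamp
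 3: if the session belongs to the collection stage then
 4:    for each r whose mark the reader carries do
 5:       if N[r,i] > 0 or i has fewer than s non-zero counters then
 6:          N[r,i] = N[r,i] + 1
 7:    if i is in B and K[i] < K then
 8:       K[i] = K[i] + 1; the reader takes the mark of i
 9: else
10:    if i is in B then
11:       for each j visited earlier in this session do
12:          offer j to i with score N[i,j]    {copied from j}
13:    the reader copies the counters N[r,i], r in B
```
**Fig. 1** Algorithm COURIER.

**Agreement of two visitors.** Algorithm PAIRS is meant for $L$-sparse populations. A visitor of $r$ makes at most one *proposal*: each item that she visited before $r$ is proposed with probability $1/L$. The tag pairs its first visitor with its second, its third with its fourth, and so on. The first time both members of a pair propose the same item, that item becomes $f(r)$ permanently.

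**The best common recommendation.** Algorithm FAVORITE is also meant for $L$-sparse populations and has one parameter $\tau$. During the first $\tau$ sessions, a visitor of $i$ adds to a counter at $i$ the number of items that she visited before $i$. During the next $\tau$ sessions, a visitor of $r$ offers to $r$ each item that she visited earlier, with its counter as score. Nothing is changed afterwards.

**Memory requirements.** PAIRS stores $f(r)$, one pending proposal and a parity bit, which is $O(\log n)$ bits. FAVORITE uses $O(\log(nL\tau))$ bits. COURIER uses $O(\log(nK))$ bits apart from the counters $N_{ri}$. These form a vector in $\{0,\dots,K\}^g$ with at most $s$ non-zero entries. There are at most $K^s(eg/s)^s$ such vectors if $s\le g$, and at most $(K+1)^s$ otherwise. So the counters fit in
$$\left\lceil s\log_2\big(eK\max\{1,g/s\}\big)\right\rceil\ \text{ bits}.\tag{2}$$

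## 4 Prediction

### 4.1 Matching the best table

**Theorem 1** *There is an absolute constant $C$ such that the following holds for $L\ge1$, $0<\epsilon<1$ and $b\ge C\log(2nL/\epsilon)$. With suitable parameters, COURIER uses $b$ bits per tag and has $\mathrm{HR}(m)\ge\mathrm{OPT}-\epsilon$ on every $L$-bounded population, whenever*
$$m\ \ge\ \frac{CL}{\epsilon^2}\left(n+\frac{n^2\log(2L/\epsilon)}{b}\right).$$
*A server that sees all sessions obtains the same guarantee from $n\lceil32L/\epsilon^2\rceil$ users.*

*Proof of Theorem 1.* We have made no assumption on how the tags are connected. The first lemma shows that none is needed, because in the weighted visit model a frequent successor is also a fairly frequent predecessor. Its last part is used in Section 4.2.

**Lemma 1** *In an $L$-bounded population:*

*(a) $\sum_ix_{ri}\le L$ for every $r$.*

*(b) $y_{ri}\ge x_{ri}^2$ for all $r,i$.*

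*(c) If the population is $L$-sparse, there are $\gamma_{ri}\ge0$ such that $y_{ri}^2\le x_{ri}\gamma_{ri}$ and $\sum_r\pi_r\sum_i\gamma_{ri}\le L$.*

*Proof* Part (a) follows from $A_{ri}\le\mathbf E[w_rw_i]$. For $r\ne i$, let $X=w_r^2w_i/(w_r+w_i)$ and $Y=w_rw_i^2/(w_r+w_i)$. Then
$$X^2\le Yw_r^2\le Yw_r,\qquad Y^2\le Xw_i^2\,\mathbf 1\{w_r>0\}.$$
Taking square roots and applying the Cauchy–Schwarz inequality gives
$$A_{ri}^2\le A_{ir}\,p_r,\qquad A_{ir}^2\le A_{ri}\,\mathbf E[w_i^2\mathbf 1\{w_r>0\}].$$
The first inequality is (b). For (c), set $\gamma_{ri}=\mathbf E[w_i^2\mathbf 1\{w_r>0\}]/p_r$ and note that $\sum_{r,i}p_r\gamma_{ri}\le L\,\mathbf E\sum_iw_i^2\le L\ell$. ∎

**Lemma 2** *The probability $\delta$ that none of $\tau$ given sessions visits $i$ and later $r$ satisfies*
$$\delta\le e^{-\tau p_rx_{ri}^2}\qquad\text{and}\qquad x_{ri}\,\delta\le(\tau p_r)^{-1/2}.$$

*Proof* We have $\delta=(1-p_ry_{ri})^\tau$. Apply Lemma 1(b), and then $ze^{-az^2}\le a^{-1/2}$. ∎

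Since $\sum_r\pi_r/p_r\le n$, Jensen's inequality gives, for every increasing concave function $F$,
$$\sum_r\pi_rF(1/p_r)\le F(n).\tag{3}$$

Run COURIER with the natural ordering and
$$K=\lceil32L/\epsilon^2\rceil,\qquad\tau_1=\tau_2=\tau=nK,\qquad s=g=\left\lfloor\frac{b}{2\log_2(eK)}\right\rfloor .$$
For large enough $C$ we have $g\ge1$, and by (2) the memory suffices. All phases are over after $2nK\lceil n/g\rceil\le m$ sessions. Since $s=g$, no increment is skipped in line 5.

Fix $r$, and let $i^*$ attain $h_r$. We have $K_r=\min\{K,V\}$ with $V\sim\mathrm{Bin}(\tau,p_r)$. Condition on which sessions of the collection stage visit $r$. The marked sessions are then independent, each distributed as a session conditioned on visiting $r$. Hence $N_{ri}\sim\mathrm{Bin}(K_r,x_{ri})$ for every $i$.

Let $\Delta=\max_i|N_{ri}/K_r-x_{ri}|$ if $K_r\ge1$, and let $\Delta=1$ otherwise. For $K_r\ge1$, bounding the squared maximum by the sum of squares gives $\mathbf E[\Delta^2\mid K_r]\le\sum_ix_{ri}/K_r\le L/K_r$. In all cases, therefore, $\mathbf E[\Delta^2\mid K_r]\le2L/(K_r+1)$. Since $\mathbf E[1/(V+1)]\le1/(\tau p_r)$,
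$$\mathbf E[\Delta^2]\le2L\left(\frac1K+\frac1{\tau p_r}\right).$$

If $i^*$ is offered to $r$, then $h_r-x_{rf(r)}\le2\Delta$. Otherwise this difference is at most $h_r$. By Lemma 2,
$$\mathbf E[h_r-x_{rf(r)}]\le2\,\mathbf E[\Delta]+(\tau p_r)^{-1/2}\le4\sqrt{L\left(\frac1K+\frac1{\tau p_r}\right)} .$$
Now (1) and (3) give $\mathrm{OPT}-\mathrm{HR}(m)\le4\sqrt{2L/K}\le\epsilon$.

A server can run a single collection stage for all items and then read the counters directly. The same estimate applies to it. This proves Theorem 1. ∎

### 4.2 Smaller budgets

**Theorem 2** *Fix an integer $L\ge2$.*

*(i) PAIRS uses $O(\log n)$ bits per tag. On every $L$-sparse population and for every $m\ge1$, it has*
$$\mathrm{HR}(m)\ge\frac{\mathrm{OPT}^{5/2}}{\sqrt L}-3\left(\frac{L^2n}{m}\right)^{1/4}.$$

*(ii) There are $c,C>0$, depending only on $L$, with the following property. Let $0<h\le1/8$, $n\ge h^{-2}$, $b\ge C\log n$ and $m\ge Cnh^{-10}$. Then some protocol with $b$ bits per tag has*
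$$\mathrm{HR}(m)\ge\frac{c\,\Phi(h,\rho)}{\ln(1/h)}$$
*on every $L$-sparse population with $\mathrm{OPT}\ge h$.*

*Proof of Theorem 2(i).* Fix $r$ with $h_r>0$, and let $S_r=\sum_iy_{ri}^2$ and $\Gamma_r=\sum_i\gamma_{ri}$. By Lemma 1(b), $S_r\ge h_r^4$.

The proposals made at $r$ are independent of each other and of the times at which $r$ is visited. A pair agrees on $i$ with probability $y_{ri}^2/L^2$. If the algorithm runs forever, it therefore chooses $i$ with probability $y_{ri}^2/S_r$, and the expected final value of $x_{rf(r)}$ is
$$v_r=\frac1{S_r}\sum_iy_{ri}^2x_{ri}.$$
Keeping only the best item in this sum gives $v_rS_r\ge h_r^5$. On the other hand, Lemma 1(c) and the Cauchy–Schwarz inequality give
$$S_r\le\sum_iy_{ri}\sqrt{x_{ri}\gamma_{ri}}\le\sqrt{v_rS_r\Gamma_r},$$
so $S_r\le v_r\Gamma_r$. Hence $h_r^5\le v_r^2\Gamma_r$. Setting $v_r=0$ when $h_r=0$, we obtain from Hölder's inequality
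$$\mathrm{OPT}\le\sum_r\pi_rv_r^{2/5}\Gamma_r^{1/5}\le\Big(\sum_r\pi_rv_r\Big)^{2/5}L^{1/5}.$$
Thus $\sum_r\pi_rv_r\ge\mathrm{OPT}^{5/2}/\sqrt L$.

It remains to bound the loss from tags that have not chosen after $m$ sessions. Let $\sigma=h_r^4/L^2\le1/4$ and $V\sim\mathrm{Bin}(m,p_r)$. Tag $r$ has not chosen with probability at most
$$\mathbf E\big[(1-\sigma)^{\lfloor V/2\rfloor}\big]\le2\,\mathbf E\big[(1-\sigma/2)^V\big]\le2e^{-mp_r\sigma/2}.$$
In that event it loses at most $h_r$. Since $ze^{-az^4}\le a^{-1/4}$, its expected loss is at most $2(2L^2/(mp_r))^{1/4}$. Inequality (3) completes the proof. ∎

*Proof of Theorem 2(ii).* In this proof, constants may depend on $L$, and $c$ may change from line to line. Let
$$q_i=\sum_r\pi_rx_{ri},\qquad q=\max_iq_i,\qquad\lambda=\ln(L/h)\ge\ln16 .$$
Here $q_i$ is the hit ratio of recommending $i$ everywhere. If $q$ is large, that recommendation is good enough. If $q$ is small, every tag receives few marks, so COURIER can use large blocks. The next two lemmas treat these cases.

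**Lemma 3** *For $m\ge2\tau$, FAVORITE has $\mathrm{HR}(m)\ge q-3L\sqrt{n/\tau}$.*

*Proof* A session adds to the counter of $i$ a number in $[0,L]$ with mean $\ell q_i$. So the final counter, divided by $\tau\ell$, has mean $q_i$ and variance at most $Lq_i/\tau$. By Lemma 1(a), these variances sum to at most $L^2/\tau$. The item $j$ with the largest counter, with ties broken as for offers, therefore satisfies $\mathbf E[q_j]\ge q-2L/\sqrt\tau$.

Every tag to which $j$ is offered keeps it. The next $\tau$ sessions are independent of $j$. By Lemma 2 and (3), the tags to which $j$ is not offered cost at most $\sqrt{n/\tau}$ in expectation. ∎

**Lemma 4** *Assume the conditions of Theorem 2(ii), and let $h^{5/2}\le q_0\le h$. With a uniformly random ordering and suitable parameters, COURIER uses $b/2+O(\log n)$ bits per tag, and has*
$$\mathrm{HR}(m)\ge c\,\min\left\{h,\ \frac{\rho h^4}{\lambda^2q_0}\right\}$$
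*whenever $\mathrm{OPT}\ge h$ and $q\le q_0$.*

*Proof* Set $K=\lceil128\lambda/h\rceil$, $\tau_1=2nK$, $\tau_2=\lceil48n/h^2\rceil$ and
$$s=\left\lfloor\frac{b}{2\log_2(eK/q_0)}\right\rfloor,\qquad g=\min\left\{n,\ \max\left\{s,\left\lfloor\frac{s}{16KLq_0}\right\rfloor\right\}\right\}.$$
Then $s\ge1$ and $s\ge cb/\lambda$. Since $\max\{1,g/s\}\le1/q_0$, the memory bound follows from (2).

Call $r$ *relevant* if $h_r\ge h/4$ and $\pi_rh_r\ge h/(4n)$. The other items contribute at most $h/2$ to OPT, so the relevant ones contribute at least $h/2$.

Fix a relevant $r$, and let $i^*$ attain $h_r$. Condition on the position of $r$ in the ordering, and suppose that its phase is complete after $m$ sessions. Let $\tilde N_{ri}\ge N_{ri}$ be the value that the counter would have if no increment were skipped, and let $\mu=K_rh_r$. We bound the probabilities of three kinds of failure.

*Inaccurate counts.* The number of visitors of $r$ in the collection stage has mean $\tau_1p_r\ge Kh/(2h_r)$. Also $K\ge Kh/(4h_r)$. By the Chernoff bound [13], except with probability $e^{-8\lambda}$ we have $K_r\ge Kh/(4h_r)$, and so $\mu\ge32\lambda$.

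Condition on such a value of $K_r$, so that $\tilde N_{ri}\sim\mathrm{Bin}(K_r,x_{ri})$. Then $\mathbf P[\tilde N_{ri^*}\le\mu/2]\le e^{-\mu/8}\le e^{-4\lambda}$. For every $i$ with $x_{ri}\le h_r/16$ we have $2ex_{ri}/h_r\le1/e$, and the upper Chernoff bound gives
$$\mathbf P[\tilde N_{ri}\ge\mu/2]\le\left(\frac{2ex_{ri}}{h_r}\right)^{\mu/2}\le\frac{2ex_{ri}}{h_r}\,e^{1-\mu/2}.$$
By Lemma 1(a), these terms sum to at most $(8e^2L/h)e^{-16\lambda}\le60e^{-15\lambda}$. Altogether, with probability at least $7/8$, we have $\tilde N_{ri^*}>\mu/2>\tilde N_{ri}$ for all $i$ with $x_{ri}\le h_r/16$.

*Skipped increments.* No increment is skipped if $g\le s$. Otherwise $g\le s/(16KLq_0)$. Each $r'\ne r$ shares the block of $r$ with probability at most $g/n$, independently of the sessions. The expected number of non-zero counters $N_{r'i^*}$ with $r'\neq r$ is thus at most
$$\frac gn\,\tau_1\sum_{r'}A_{r'i^*}=2gK\ell q_{i^*}\le2gKLq_0\le\frac s8 .$$
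An increment of $N_{ri^*}$ is skipped only if this number reaches $s$. By Markov's inequality, that has probability at most $1/8$.

*No return.* We have $p_rh_r^2\ge h^2/(16n)$. By Lemma 2, $i^*$ fails to be offered to $r$ with probability at most $e^{-3}<1/8$.

With probability at least $1/2$ none of these failures occurs. The best offer then has score above $\mu/2$, so $x_{rf(r)}>h_r/16$. Let $\eta$ be the fraction of positions whose phase is complete after $m$ sessions. By (1), $\mathrm{HR}(m)\ge\eta h/64$.

Finally, $\tau_1+\tau_2=O(n/h^2)$, and this is at most $m$ when $C$ is large. If $\eta<1$, there is more than one block, so $g<n$ and $g\ge s/(32KLq_0)$. In that case
$$\eta=\left\lfloor\frac m{\tau_1+\tau_2}\right\rfloor\frac gn\ \ge\ c\,\frac{mh^2}{n}\cdot\frac{bh}{\lambda^2q_0n}=\frac{c\,\rho h^3}{\lambda^2q_0}.\qquad∎$$

We now combine the algorithms. If $\rho\le h\lambda^2$, then $\Phi(h,\rho)\le\sqrt2\,\lambda h^{5/2}$. By part (i), PAIRS achieves $h^{5/2}/(2\sqrt L)$ once $m\ge(6L)^4nh^{-10}$. This suffices, since $\lambda=O(\ln(1/h))$.

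If $\rho>h\lambda^2$, let $q_0=\min\{h,h^2\sqrt\rho/\lambda\}$. Then $q_0\ge h^{5/2}$ and $q_0\ge\Phi(h,\rho)/(\sqrt2\lambda)$. Run the algorithm of Lemma 4 and FAVORITE, with $\tau=\lceil36L^2n/h^5\rceil$, in disjoint parts of each tag. For large $C$ they fit in $b$ bits and $m\ge2\tau$. At each visit, a fair coin decides which of the two recommendations is given. If $q>q_0$, FAVORITE achieves $q_0/2$ by Lemma 3. If $q\le q_0$, COURIER achieves $cq_0$ by Lemma 4. This proves Theorem 2. ∎

## 5 Convergence

We now show that no protocol converges substantially faster, even when sessions have at most two visits.

**Theorem 3** *Let $0<h\le1/8$, $n\ge h^{-2}$ and $m,b\ge1$. For every protocol with $b$ bits per tag there is a $2$-sparse population with $\mathrm{OPT}\ge h$ on which*
$$\mathrm{HR}(m)\le5000\,\Phi(h,\rho).$$

*Proof of Theorem 3.* We first prove the general inequality announced in the introduction. We then construct populations to which it applies, and finally count hits.

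### 5.1 Random receivers and a passive observer

Information is measured in nats, and all random variables in this subsection take finitely many values. We use the Donsker–Varadhan inequality [4, Chapter 4]: for distributions $P,Q$ on a finite set and any real function $D$,
$$\mathbf E_P[D]\le\mathrm{KL}(P\|Q)+\ln\mathbf E_Q[e^D].\tag{4}$$

Let $\theta,\Omega_1,\dots,\Omega_m$ be random variables. Write $\Omega=(\Omega_1,\dots,\Omega_m)$ and $\mathcal F_t=(\theta,\Omega_1,\dots,\Omega_t)$. At step $t$, a word $W_t$ from a finite set $\Sigma$ is handed to a receiver $J_t\in[\nu]$, where $\nu\ge2$. Both $W_t$ and $J_t$ are functions of $\mathcal F_t$. Our only assumption is the following.

> (U) Given $\mathcal F_{t-1}$, the receiver $J_t$ is uniform on $[\nu]$ and independent of $W_t$.

Let $\mu_t$ be the law of $W_t$ given $\mathcal F_{t-1}$. It may depend on the past in any way, and in particular on who received the earlier words. The *view* of receiver $j$ is the sequence $Z_j\in(\Sigma\cup\{\bot\})^m$ with $Z_{j,t}=W_t$ if $J_t=j$, and $Z_{j,t}=\bot$ otherwise.

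The *observer* hears a sequence $G$. Given $\mathcal F_m$, its entries are independent. The entry $G_t$ is a fresh sample from $\mu_t$ with probability $2/\nu$, and is $\bot$ otherwise. Let $G^\circ$ be obtained from $G$ by replacing each entry with $\bot$ independently with probability $1/2$. So $G^\circ$ contains words at the same rate as a view, but the process never reacts to it.

**Lemma 5** *Assume (U). For arbitrary functions $\varphi_1,\dots,\varphi_\nu$ with values in $[0,1]$, and for $0<\kappa\le1/2$,*
$$(1-\kappa)\sum_j\mathbf E[\varphi_j(\theta,Z_j)]\ \le\ \sum_j\mathbf E[\varphi_j(\theta,G^\circ)]+\frac2\kappa\,I(\Omega;G\mid\theta).$$

*Proof* Let $\psi(a)=a-\kappa a^2$. On $[0,1]$ this function is 1-Lipschitz and satisfies $(1-\kappa)a\le\psi(a)\le a$. Moreover,
$$\psi\left(\frac{a+a'}2\right)=\frac{\psi(a)+\psi(a')}2+\frac\kappa4(a-a')^2.\tag{5}$$

Let $\mathbf E^\circ$ denote the average over the coins that turn $G$ into $G^\circ$, with everything else fixed. Define
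$$M_{j,t}=\mathbf E^\circ\big[\varphi_j(\theta,Z_{j,1},\dots,Z_{j,t},G^\circ_{t+1},\dots,G^\circ_m)\big].$$
Then $M_{j,m}=\varphi_j(\theta,Z_j)$ and $\mathbf E[M_{j,0}]=\mathbf E[\varphi_j(\theta,G^\circ)]$. We claim that, for $1\le t\le m$,
$$\mathbf E\sum_j\psi(M_{j,t})-\mathbf E\sum_j\psi(M_{j,t-1})\le\frac2\kappa\,I(\Omega_t;G\mid\mathcal F_{t-1}).\tag{6}$$
Summing (6) over $t$ and applying the chain rule for mutual information proves the lemma.

To prove (6), fix $t$ and let $\mathcal H=(\mathcal F_{t-1},G_{t+1},\dots,G_m)$. For $z\in\Sigma\cup\{\bot\}$, set
$$a_j(z)=\mathbf E^\circ\big[\varphi_j(\theta,Z_{j,1},\dots,Z_{j,t-1},z,G^\circ_{t+1},\dots,G^\circ_m)\big],$$
$$\delta(j,z)=a_j(z)-a_j(\bot),\qquad D(j,z)=\psi(a_j(z))-\psi(a_j(\bot)).$$
These functions are determined by $\mathcal H$, and $|D|\le|\delta|\le1$. We have $M_{j,t}=a_j(Z_{j,t})$ and $M_{j,t-1}=\frac12(a_j(\bot)+a_j(G_t))$. With $T=\sum_j\psi(a_j(\bot))$, and using (5) in the second line,
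$$\sum_j\psi(M_{j,t})=T+D(J_t,W_t),$$
$$\sum_j\psi(M_{j,t-1})=T+\sum_j\left(\frac12D(j,G_t)+\frac\kappa4\delta(j,G_t)^2\right).$$

Let $P$ be the law of $(J_t,W_t)$ given $\mathcal H$. Let $Q$ be its law given $\mathcal F_{t-1}$, which by (U) is the product of the uniform law and $\mu_t$.

Given $(\mathcal F_m,G_{t+1},\dots,G_m)$, the entry $G_t$ is a sample from $\mu_t$ with probability $2/\nu$ and is $\bot$ otherwise. This law depends only on $\mathcal F_{t-1}$, so it is also the law of $G_t$ given $\mathcal H$. Since $D$ and $\delta$ vanish at $z=\bot$, we obtain
$$\mathbf E\Big[\sum_j\psi(M_{j,t})-\sum_j\psi(M_{j,t-1})\,\Big|\,\mathcal H\Big]=\mathbf E_P[D]-\mathbf E_Q[D]-\frac\kappa2\,\mathbf E_Q[\delta^2].\tag{7}$$

Apply (4) to $\kappa D/2$. Using $e^v\le1+v+v^2$ for $|v|\le1$, and $\ln(1+v)\le v$, we get
$$\mathbf E_P[D]\le\frac2\kappa\mathrm{KL}(P\|Q)+\mathbf E_Q[D]+\frac\kappa2\,\mathbf E_Q[D^2].$$
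As $D^2\le\delta^2$, the right side of (7) is at most $(2/\kappa)\mathrm{KL}(P\|Q)$. Finally,
$$\mathbf E[\mathrm{KL}(P\|Q)]=I(J_t,W_t;G_{t+1},\dots,G_m\mid\mathcal F_{t-1})\le I(\Omega_t;G\mid\mathcal F_{t-1}).$$
This proves (6). ∎

On the right side of Lemma 5, all $\nu$ tests are applied to the same sequence. If many receivers learn their own answers, the observer must therefore carry a large amount of information.

**Lemma 6** *Assume (U), and let $\theta$ be uniform on $[k]^\nu$. For arbitrary functions $F_1,\dots,F_\nu$ on $(\Sigma\cup\{\bot\})^m$,*
$$\sum_j\mathbf P[F_j(Z_j)=\theta_j]\le\frac{4\nu}k+8\,I(\theta,\Omega;G).$$

*Proof* Let $Y=\sum_j\mathbf 1\{F_j(G^\circ)=\theta_j\}$. If $\theta$ and $G^\circ$ were independent, the mean of $e^Y$ would be at most $(1+(e-1)/k)^\nu\le e^{2\nu/k}$. By (4),
$$\mathbf E[Y]\le I(\theta;G^\circ)+2\nu/k\le I(\theta;G)+2\nu/k.$$
Apply Lemma 5 with $\kappa=1/2$ and $\varphi_j(\theta,z)=\mathbf 1\{F_j(z)=\theta_j\}$. The sum in the statement is at most $4\nu/k+2I(\theta;G)+8I(\Omega;G\mid\theta)$. The chain rule gives the claim. ∎

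### 5.2 Populations that hide the best successor

Let $\alpha=8h\le1$ and $u=\alpha^2/(1+\alpha)$. Let $k$ be an integer with $1\le k-1\le\alpha^{-3/2}$, to be chosen later. Since $2\sqrt\alpha\le1+\alpha$, we have $(k-1)u\le1/2$. So there is $\beta\in(0,1]$ with
$$\frac\beta{1+\beta}=(k-1)u,\qquad\text{and hence}\qquad\beta\le2(k-1)u.\tag{8}$$

Call $k$ of the items *hubs* and the other $\nu=n-k$ items *leaves*. As $k\le2\alpha^{-2}$ and $n\ge h^{-2}$, we have $\nu\ge n/2\ge2$. A vector $\theta$ assigns a hub $\theta_r$ to each leaf $r$. In the population $\mathcal P_\theta$, a user picks a leaf $r$ uniformly at random and then tosses a fair coin:

- On heads, her profile has $w_r=1$ and $w_{\theta_r}=\alpha$.
- On tails, she picks a hub $d\ne\theta_r$ uniformly, and her profile has $w_d=1$ and $w_r=\beta$.

All other weights are zero. The population is 2-sparse, and $\ell=1+(\alpha+\beta)/2\in[1,2]$. For a leaf $r$ and a hub $d\ne\theta_r$, using (8),
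$$A_{r\theta_r}=\frac{\alpha}{2\nu(1+\alpha)},\qquad A_{rd}=\frac{\beta u}{2\nu},\qquad A_{\theta_rr}=A_{dr}=\frac u{2\nu}.\tag{9}$$
The first equality gives $\mathrm{OPT}\ge\alpha/8=h$. The last says that users arrive at $r$ from all hubs at the same rate, whichever hub is its best successor.

Choose $\theta$ uniformly at random and fix all random bits of the protocol. Let $f(i)$ be the item that reader $m+1$ recommends if her session starts at $i$. Let $R$ be the expected number of leaves $r$ with $f(r)=\theta_r$.

**Lemma 7** $R\le4\nu/k+6mkub/\nu$.

*Proof* The receivers are the leaves. Let $\Omega_t$ consist of all random choices of user $t$, and let $J_t$ be the leaf that she picks. Give her session one of the following *labels*:

- *absent*, if she does not visit $J_t$;
- *first*, if she visits $J_t$ first;
- $d$, if she visits hub $d$ and then $J_t$.

The word $W_t$ is the label, together with the $b$ bits held by $d$ at the start of session $t$ if the label is a hub $d$.

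Given $\mathcal F_{t-1}$ and $J_t$, each hub label has probability $u/2$ by (9), and the label *absent* has probability $(1-\beta)/2$. So the label has a fixed law and is independent of $(\mathcal F_{t-1},J_t)$. The contents of the hubs at the start of session $t$ are determined by $\mathcal F_{t-1}$. Hence (U) holds.

When reader $t$ reaches leaf $r$, everything that it has read earlier in the session is contained in $W_t$. By induction on $t$, the content of $r$ after $m$ sessions is a function of $Z_r$, and this function does not depend on $\theta$. So $f(r)=F_r(Z_r)$ for a fixed function $F_r$, which we extend arbitrarily to all sequences.

It remains to bound $I(\theta,\Omega;G)$. Let $\Lambda$ record the positions and the labels of the entries of $G$ other than $\bot$. Since labels have a fixed law, $\Lambda$ is independent of $(\theta,\Omega)$. Given $\Lambda$, the sequence $G$ is specified by $b$ bits for each hub label. The expected number of hub labels is $m\cdot(2/\nu)\cdot(ku/2)$. Therefore
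$$I(\theta,\Omega;G)=I(\theta,\Omega;G\mid\Lambda)\le H(G\mid\Lambda)\le\frac{mku}{\nu}\,b\ln2 .$$
Lemma 6 and $8\ln2<6$ give the claim. ∎

### 5.3 Counting hits

Only the first recommendation of a session can be a hit. By (9), the expected number of hits in session $m+1$ is at most
$$\frac{\alpha R}{2\nu}+\frac{\beta u}2+\frac{ku}{2\nu}.$$
The three terms account for leaves that recommend their own hub, leaves that recommend another hub, and recommendations made at hubs.

We have $u\le\alpha^2$ and $\nu\ge n/2\ge1/(2\alpha^2)$. Together with (8), this shows that the second and third terms are each at most $k\alpha^4$. By Lemma 7, the first is at most $2\alpha/k+12k\alpha^3\rho$. With $\zeta=\alpha\sqrt{\alpha+\rho}$, the total is at most
$$\frac{2\alpha}k+12k\alpha\zeta^2.$$

If $\zeta\le1$, choose $k=1+\lfloor1/\zeta\rfloor$. This is admissible because $\zeta\ge\alpha^{3/2}$. Then $1/\zeta\le k\le2/\zeta$, and the total is at most $26\alpha\zeta$.

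If $\zeta>1$, choose $k=2$. Then $\beta\le2u\le\alpha$. A hit requires a session with two visits, which has probability $(\alpha+\beta)/2\le\alpha$.

In both cases the expected number of hits is at most
$$26\min\{\alpha,\alpha\zeta\}\le26\cdot64\sqrt8\;\Phi(h,\rho)\le5000\,\Phi(h,\rho).$$
This bound holds on average over $\theta$ for every value of the protocol's random bits. After averaging over those bits as well, it holds for some fixed $\theta$. Since $\ell\ge1$, the population $\mathcal P_\theta$ proves Theorem 3. ∎

**Corollary 1** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2}$. If a protocol with $b$ bits per tag has $\mathrm{HR}(m)\ge\mathrm{OPT}-\epsilon$ on every $2$-sparse population, then $m\ge cn^2/(\epsilon^2b)$.*

*Proof* Suppose that $\rho<c/\epsilon^2$, and apply Theorem 3 with $h=2\epsilon$. On the resulting population, $\mathrm{OPT}\ge2\epsilon$ and $\mathrm{HR}(m)\le20000\,\epsilon\sqrt{2\epsilon^3+c}$. The latter is less than $\epsilon$ when $c$ and $\epsilon_0$ are small enough. ∎

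**Remark.** The proof uses only two facts about memory: a hub holds $b$ bits, and its content is determined by $\theta$ and the past. Theorem 3 therefore remains true if the leaves have unlimited memory and the hubs are rewritten before every session by a server that knows the population and all earlier sessions. The cost is that of returning the answers to the tags that need them.

## 6 Discussion

Without clusters, and in the ranges of Theorems 1–3, the worst-case quality of stigmergic recommendation is governed by $mb/n^2$. Summaries of linear size, as used in [2], are enough to reach any fixed accuracy with $O(n)$ users. For small fixed $\epsilon$ they are also necessary: shrinking them by some factor increases the required number of users by the same order, however they are encoded.

The bounds have several limitations. We have not optimized the constants or the requirement $m\ge Cnh^{-10}$, and factors $\log(1/h)$ and $\log(1/\epsilon)$ remain. The guarantee with exponent $5/2$ is proved for profiles of bounded support. We do not know whether it holds when only the sum of the weights is bounded. Our algorithms compete with item-to-item tables, and not with centralized predictors that use the whole history of the current user.

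The hard populations consist of a few very popular items and a long tail of rare ones. It would be useful to determine the trade-off for a prescribed popularity law, such as the Zipf law measured in [2]. It is also open whether COURIER can do without a session counter at the same cost. Finally, if users sometimes follow recommendations, a protocol gains some control over where its messages go. Assumption (U) may then fail, and the trade-off may be different.
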